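# A Higher Order Method for All Solvable Monotone SDLCPs with Four Factorizations per Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shida's interior-point method for monotone semidefinite linear complementarity problems obtains Q-order $p+1$ from $p$ solves with one coefficient matrix, provided that the problem is nondegenerate. We give an infeasible-interior-point method whose gap converges to zero with Q-order $p+1$ whenever the problem has a solution. Nondegeneracy, strict complementarity and strict feasibility are not assumed, and the work per iteration is bounded independently of how degenerate the problem is. For $n\times n$ matrix variables, an iteration factorizes at most four matrices with $O(n^2)$ rows and columns and makes $p$ corrections. A variant takes $O(n^6\log(p+1))$ operations per iteration. The analysis is in exact real arithmetic, and the iteration at which the higher order sets in depends on the problem.

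**Keywords** Higher order method, semidefinite programming, monotone semidefinite linear complementarity problem, infeasible-interior-point algorithm, degeneracy

**AMS subject classifications** 90C22, 90C33, 90C51, 65K05

## 1 Introduction

Higher order interior-point methods use an expensive factorization several times. For sufficient linear complementarity problems, Stoer, Wechs and Mizuno [18] obtained arbitrarily high orders of convergence without strict complementarity. For semidefinite programming (SDP) and monotone semidefinite linear complementarity problems (SDLCPs), Shida [17] added a $p$-th order predictor to the algorithm of Kojima, Shida and Shindoh [8], which uses the Alizadeh–Haeberly–Overton (AHO) direction [1]. He proved that the gap converges with Q-order $p+1$ under a nondegeneracy condition that implies uniqueness and strict complementarity [17, Theorem 3.2]. Under strict complementarity alone, the AHO weighted trajectories were later shown to be analytic at their end point [12, 16], and Preiß and Stoer [15] derived methods of arbitrarily high order.

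Without strict complementarity, the central trajectory of a strictly feasible SDP is analytic only in some root $\theta^{1/\rho}$ of the gap $\theta$; see Basu and Mohammad-Nezhad [3]. The closest work to ours is that of Mohammad-Nezhad, Sampourmahani and Terlaky [13], who apply a $p$-th order predictor in this variable. They obtain Q-order $(p+1)/\rho$ for strictly feasible SDPs, given an admissible exponent $\rho\le p$ and a uniform predictor regularity condition. This approach can be costly. On some problems, a predictor that follows a polynomial arc inside the neighborhood needs a degree exponential in $n$ merely to be superlinear (Remark 2.4). Outside interior-point methods, fast convergence to singular solutions has been obtained under regularity conditions on a stratum [2], or with work that grows with the multiplicity of the solution [10, 11].

We show that neither a regularity condition nor such a growth of the work is necessary. On every solvable monotone SDLCP, the gaps generated by our algorithm satisfy
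$$\theta^{k+1}=(\theta^k)^{p+1}\quad\text{for all sufficiently large }k,$$
and each iteration uses at most four large factorizations and $p$ corrections. The algorithm is given no information on the degeneracy. It also has the usual $O(n\log(1/\epsilon))$ iteration bound when the initial point dominates a solution.

The method does not approximate the trajectory by a Taylor polynomial. The eigenvalues along the trajectory behave like rational powers of $\theta$, and the directions with the same power form fixed subspaces. We prove that these subspaces always solve a small system of equations with injective Jacobian. They can therefore be computed with order $p+1$, and knowing them permits a long step. The rigidity of the subspaces is analogous to that of optimal destabilizing flags in invariant theory [6, 7]. The treatment of variables in layers of different magnitude is reminiscent of Vavasis and Ye [20].

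Section 2 develops the tools, including Lemma 2.6, which takes the place of the nondegeneracy condition. Section 3 states the algorithm and proves the main theorem. Section 4 discusses its limits.

In operation counts, an arithmetic operation, a comparison, an integer part, a square root, an exponential and a logarithm each have unit cost. The spectral decomposition of a symmetric $n\times n$ matrix is counted as $O(n^3)$. The constants in operation counts are absolute. Constants in asymptotic estimates may depend on the problem and on $p$.

## 2 Preliminaries

### 2.1 Monotone Semidefinite Linear Complementarity Problem

Let $\mathcal S$ be the space of symmetric $n\times n$ matrices, with $\langle X,Y\rangle=\operatorname{Tr}XY$, and let $N=n(n+1)/2$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The notation $f\asymp g$ means that $f=O(g)$ and $g=O(f)$.

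The data are a surjective linear map $M_0:\mathcal S\times\mathcal S\to\mathbb R^N$ and a vector $a\in\mathbb R^N$. We assume *monotonicity*: $M_0(U,V)=0$ implies $\langle U,V\rangle\ge0$. With $\mathcal F=\{(X,Y):M_0(X,Y)=a\}$, the monotone SDLCP [9] is
$$\text{find }(X,Y)\in\mathcal F\text{ such that }X\succeq0,\ Y\succeq0,\ \langle X,Y\rangle=0.\tag{1}$$
The optimality conditions of an SDP have this form.

Throughout, we assume that (1) has a solution. We fix one, $(X^*,Y^*)$, and put
$$\kappa=\max\{1,\|X^*\|_2,\|Y^*\|_2\}.$$
The algorithm does not use $\kappa$.

### 2.2 Neighborhood of Infeasible Central Trajectory

We start from $(I,I)$. Any positive multiple of this point is covered by rescaling $\mathcal F$. On $\mathcal V=\mathcal S\times\mathcal S\times\mathbb R\times\mathbb R$ define the linear map
$$M(X,Y,\sigma,\theta)=M_0(X,Y)-\sigma a-\theta\,(M_0(I,I)-a),$$
and let $\mathcal F(\theta)=\{(X,Y):M(X,Y,1,\theta)=0\}$. For $\theta\in(0,1]$ put
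$$\delta(X,Y,\theta)=\|X^{1/2}YX^{1/2}/\theta-I\|,$$
$$\mathcal N(\gamma,\theta)=\{(X,Y)\in\mathcal F(\theta):X\succ0,\ Y\succ0,\ \delta(X,Y,\theta)\le\gamma\}.$$
The value of $\delta$ depends only on the eigenvalues of $XY/\theta$.

From now on $\gamma=1/20$. A pair in $\mathcal N(\gamma,\theta)$ satisfies
$$(1-\gamma)\theta X^{-1}\preceq Y\preceq(1+\gamma)\theta X^{-1}.\tag{2}$$
Hence $\langle X,Y\rangle$ lies between $(1-\gamma)n\theta$ and $(1+\gamma)n\theta$. The residual $M_0(X,Y)-a$ is $\theta$ times the initial one. As in [17], we call $\theta$ the *gap*.

By [9], a monotone affine subspace of dimension $N$ that contains a positive definite pair contains, for each $\mu>0$, exactly one such pair with $XY=\mu I$. The space $\mathcal F(\theta)$ contains $\theta(I,I)+(1-\theta)(X^*,Y^*)$. It therefore contains a unique positive definite pair with $X(\theta)Y(\theta)=\theta I$. These pairs form the *infeasible central trajectory*.

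**Lemma 2.1.** *If $(X,Y)\in\mathcal N(\gamma,\theta)$, then*
$$\theta(\operatorname{Tr}X+\operatorname{Tr}Y)+(1-\theta)(\langle X,Y^*\rangle+\langle X^*,Y\rangle)\le5n\kappa\theta,\tag{3}$$
$$(4n)^{-1}X(\theta)\preceq X\preceq3nX(\theta).\tag{4}$$

*Proof.* For any $(X',Y')\in\mathcal F(\theta)$, monotonicity gives
$$\langle X,Y'\rangle+\langle X',Y\rangle\le2n\theta+\langle X',Y'\rangle.$$
The choice $(X',Y')=\theta(I,I)+(1-\theta)(X^*,Y^*)$ has $\langle X',Y'\rangle\le3n\kappa\theta$ and yields (3). The choice $(X(\theta),Y(\theta))$, together with (2), yields
$$\operatorname{Tr}(XX(\theta)^{-1})+(1-\gamma)\operatorname{Tr}(X(\theta)X^{-1})\le3n,$$
and (4) follows. ∎

### 2.3 AHO Search Direction

Write $\operatorname{sym}$ and $\operatorname{skew}$ for the symmetric and skew-symmetric parts of a matrix. For $(X,Y)\in\mathcal N(\gamma,\theta)$ and $\alpha\in[0,1/2]$, consider the system
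$$\begin{gathered}\operatorname{sym}\big(X\,dY+dX\,Y+XY-(1-\alpha)\theta I\big)=0,\\ (X+dX,Y+dY)\in\mathcal F((1-\alpha)\theta).\end{gathered}\tag{5}$$
Put $U=X^{-1/2}dX\,X^{-1/2}$ and $V=X^{1/2}dY\,X^{1/2}/\theta$.

The *Newton step* moves to $(X+dX,Y+dY)$, using the largest $\alpha\in[0,1/2]$ for which $\|(U,V)\|\le1/10$. Since $(U,V)$ is affine in $\alpha$, this takes one factorization and a scalar quadratic equation. The following estimate adapts the analysis of Monteiro [14].

**Lemma 2.2.** *System (5) has a unique solution. The Newton step is well defined, has $\alpha\ge1/(300n\kappa^2)$, and ends in $\mathcal N(\gamma/2,(1-\alpha)\theta)$.*

*Proof.* Let $\Delta=X^{1/2}YX^{1/2}/\theta-I$. By (5), the matrix
$$W=U+V+U\Delta+\Delta+\alpha I$$
is similar to a skew-symmetric matrix. Thus $\|\operatorname{sym}W\|^2-\|\operatorname{skew}W\|^2=\operatorname{Tr}W^2\le0$. Since $\operatorname{skew}W=\operatorname{skew}(U\Delta)$, we get
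$$\|W\|\le\sqrt2\gamma\|U\|,\qquad\|U+V+\Delta+\alpha I\|\le\sqrt2\gamma\|U\|.$$
For the homogeneous system, the same argument gives $\|U+V\|\le\sqrt2\gamma\|U\|$, while monotonicity gives $\|(U,V)\|\le\|U+V\|$. Hence the square system (5) is nonsingular.

Let $E_1=\theta X^{-1/2}(I-X^*)X^{-1/2}$ and $E_2=X^{1/2}(I-Y^*)X^{1/2}$. By (2) and (3),
$$\|E_1\|+\|E_2\|\le\kappa(\theta\operatorname{Tr}X^{-1}+\operatorname{Tr}X)\le5.3\,n\kappa^2.$$
Monotonicity gives $\langle U+\alpha E_1,V+\alpha E_2\rangle\ge0$, so that $\|(U,V)\|\le\|U+V\|+2\alpha(\|E_1\|+\|E_2\|)$. Therefore
$$(1-\sqrt2\gamma)\|(U,V)\|\le\|\Delta\|+12\alpha n\kappa^2.\tag{6}$$
For $\alpha\le1/(300n\kappa^2)$ the right side is at most $0.09$, and then $\|(U,V)\|<1/10$.

Whenever $\|(U,V)\|\le1/10$, the matrices $I+U$ and $I+\Delta+V$ are positive definite, and so is the new pair. Its product is similar to $\theta((1-\alpha)I+W+UV)$. The Euclidean norm of the vector of eigenvalues of a matrix is at most its Frobenius norm. The new value of $\delta$ is thus at most
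$$2(\|W\|+\|U\|\|V\|)\le2\left(\frac{\sqrt2\gamma}{10}+\frac1{200}\right)<\frac\gamma2.\qquad∎$$

### 2.4 Exponents and Frames of the Trajectory

The trajectory is semialgebraic, a fact used for SDP in [3, 5]. For small $\theta$, a semialgebraic function on $(0,1]$ is a convergent series in a root of $\theta$ with finitely many negative powers [4]. In particular, a bounded one has a limit at $0$ and satisfies $\theta f'(\theta)\to0$.

For a symmetric matrix $A$ we write $\theta^A=\exp(A\log\theta)$.

**Lemma 2.3.** *There are rational numbers $0\le b_1\le\dots\le b_n\le1/2$ and an orthogonal matrix $Q^*$ such that, with $A=\operatorname{diag}(b_1,\dots,b_n)$, the matrix*
$$\hat X(\theta)=\theta^{-A}Q^{*T}X(\theta)Q^*\theta^{-A}$$
*has a positive definite limit as $\theta\to0$.*

*Proof.* For $v\ne0$ there is a rational $\nu(v)$ with $v^TX(\theta)v\asymp\theta^{2\nu(v)}$. Both $X(\theta)$ and $\theta X(\theta)^{-1}$ are bounded by (3), so $\nu(v)\in[0,1/2]$. Put $\nu(0)=\infty$.

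By the triangle inequality, the sets $\{v:\nu(v)\ge b\}$ form a chain of subspaces. Choose an orthonormal basis that contains a basis of each of them. Let $Q^*$ have these vectors as columns, in nondecreasing order of their values $b_i$ of $\nu$. Then $\hat X(\theta)$ is positive definite with bounded diagonal. Being semialgebraic, it has a limit $\hat X_0\succeq0$, and $\theta\hat X'(\theta)\to0$.

At $(X(\theta),Y(\theta))$, system (5) is solved by $-\alpha\theta(X'(\theta),Y'(\theta))$. So (6), with $\Delta=0$, gives $\theta X'(\theta)\preceq CX(\theta)$ for a constant $C$. Scaling and passing to the limit, we obtain
$$S:=C\hat X_0-A\hat X_0-\hat X_0A\succeq0.$$
If $\hat X_0v=0$, then $v^TSv=0$, hence $Sv=0$, hence $\hat X_0Av=0$. Thus the kernel of $\hat X_0$ is invariant under $A$.

If this kernel were nonzero, it would contain some $v\ne0$ with $Av=bv$. Then $v^T\hat X(\theta)v\to0$ would mean that $\nu(Q^*v)>b$. This is impossible, because $Q^*v$ is orthogonal to the subspace $\{\nu>b\}$. ∎

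We call the $b_i$ the *exponents* and put $H=Q^*AQ^{*T}$. By (4) and Lemma 2.3, there is a constant $C$ such that
$$C^{-1}\theta^{2H}\preceq X\preceq C\theta^{2H}\quad\text{for all }\theta\in(0,1],\ (X,Y)\in\mathcal N(\gamma,\theta).\tag{7}$$
The logarithm is operator monotone, so for $\theta<1$,
$$\left\|\frac{\log X}{2\log\theta}-H\right\|_2\le\frac{\log C}{2|\log\theta|}.\tag{8}$$

Block structure will always refer to the groups of equal exponents. A *frame* is an orthogonal matrix $Q$. It is *exact* if $QAQ^T=H$. Two exact frames differ by a block diagonal orthogonal factor on the right, so Lemma 2.3 holds for each of them.

Let $e(Q)$ be the distance from $Q$ to the set of exact frames. Then, uniformly in $Q$,
$$e(Q)\asymp\|QAQ^T-H\|_2.\tag{9}$$
Indeed, both sides are comparable to the norm of the off-diagonal blocks of $G=Q^{*T}Q$. For the right side, note that it equals $\|GA-AG\|_2$. For the left side, replace the diagonal blocks of $G$ by their orthogonal polar factors.

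**Remark 2.4.** Small exponents obstruct polynomial predictors. We use a familiar type of example (compare [19]). Let $n=2m+1$, and minimize $x_m$ subject to
$$X=\operatorname{diag}\left(x_0,\begin{pmatrix}1&x_0\\x_0&x_1\end{pmatrix},\dots,\begin{pmatrix}1&x_{m-1}\\x_{m-1}&x_m\end{pmatrix}\right)\succeq0.$$
The substitution $x_i=\theta^{2^{i-m}}\xi_i$ makes $x_m/\theta-\log\det X$ independent of $\theta$, up to an additive constant. Hence $x_i\asymp\theta^{2^{i-m}}$ on the central path. A fixed congruence takes the central pair for $\theta=1$ to $(I,I)$, so (4) applies.

Fix $\rho>0$ and $d$. Suppose that $\theta_{k+1}/\theta_k\to0$, and that for each $k$ some polynomial arc of degree at most $d$ in $\theta^{1/\rho}$ lies in $\mathcal N(\gamma,\theta)$ for all $\theta\in[\theta_{k+1},\theta_k]$. Substitute $\theta=\theta_kv^\rho$, and divide the entries $x_0$ and $x_m$ of the arc by $\theta_k^{2^{-m}}$ and $\theta_k$. By (4), the resulting polynomials in $v$ are bounded on $[1/2,1]$. Along a subsequence they converge to polynomials comparable to $v^{\rho2^{-m}}$ and $v^\rho$ on $(0,1]$. So $\rho2^{-m}$ is a positive integer, and $d\ge\rho\ge2^{(n-1)/2}$. ∎

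### 2.5 A Substitute for the Nondegeneracy Condition

The coordinates of $\mathcal V$ are the $2N$ *matrix coordinates* $X_{ij},Y_{ij}$ $(i\le j)$, together with $\sigma$ and $\theta$. Give each coordinate $\lambda$ a *weight* $w_\lambda\in[0,1]$:
$$w(X_{ij})=b_i+b_j,\qquad w(Y_{ij})=1-b_i-b_j,\qquad w(\sigma)=0,\qquad w(\theta)=1.$$
Let $D_t$ multiply coordinate $\lambda$ by $t^{w_\lambda}$. For $z=(X,Y,\sigma,\theta)$, an invertible matrix $G$ and any matrix $K$, define
$$R(G)z=(GXG^T,\ G^{-T}YG^{-1},\ \sigma,\ \theta),$$
$$\dot R(K)z=(KX+XK^T,\ -K^TY-YK,\ 0,\ 0).$$
Then $R$ is multiplicative, $\dot R$ is its derivative at $I$, and
$$D_t^{-1}R(G)D_t=R(t^{-A}Gt^A).$$

Let $\mathcal K$ be the space of strictly block lower triangular matrices, that is, those with $K_{ij}=0$ unless $b_i>b_j$. The definitions give two rules.

- If $P$ is invertible and block upper triangular, $R(P)$ maps a coordinate vector of weight $u$ into the span of those of weight at most $u$.
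- If $K\in\mathcal K$, then $\dot R(K)$ maps it into the span of those of weight greater than $u$.

The *scaled vector* of $(X,Y)\in\mathcal F(t)$ in the frame $Q$ is
$$\hat z=(R(Q)D_t)^{-1}(X,Y,1,t)=(\hat X,\hat Y,1,1).$$
This scaling preserves positive definiteness, and $\delta(\hat X,\hat Y,1)=\delta(X,Y,t)$.

A *basis* $B$ is a set of $N$ matrix coordinates. All other coordinates, including $\sigma$ and $\theta$, are *nonbasic*. When the columns of $MR(Q)D_t$ in $B$ are independent, we define the *tableau*
$$T_B(Q,t)=\big[(MR(Q)D_t)_B\big]^{-1}MR(Q)D_t.$$
Its rows are indexed by $B$, and its kernel contains the scaled vectors of $\mathcal F(t)$. A matrix of this format is *triangular* if its $(\beta,\lambda)$ entry vanishes whenever $w_\lambda<w_\beta$.

We call $B$ *stable* for $(Q,t)$ if the tableau exists and its entries in the matrix columns are at most $2^N$ in absolute value. Gaussian elimination finds a stable basis if, in each successive row, it pivots on an entry of largest absolute value among the matrix columns. Indeed, the normalized echelon form then has entries bounded by $1$ in those columns, and back substitution gives the bound.

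A sequence $(Q_k,t_k)$ is *admissible* if $t_k\to0$ and $\eta_k:=e(Q_k)/t_k\to0$. Suppose in addition that $Q_k$ converges. Its limit is an exact frame, which we again denote by $Q^*$. Let $Q_k^*$ be an exact frame nearest to $Q_k$, and put $\Omega_k=Q_k^{*T}Q^*$. Then $\Omega_k$ is block diagonal and tends to $I$, and
$$G_k:=t_k^{-A}Q_k^TQ^*t_k^A=(I+O(\eta_k))\Omega_k\to I,\qquad R(Q_k)D_{t_k}R(G_k)=R(Q^*)D_{t_k}.\tag{10}$$

We call $(B,Q^*)$ a *limit pair* if there is such a sequence with $B$ stable for every term. By compactness, every admissible sequence with stable bases has a subsequence that defines a limit pair.

**Lemma 2.5.** *Let $(B,Q^*)$ be a limit pair.*

1. *The tableau $T_B(Q^*,t)$ exists and is triangular. As $t\to0$, it tends to a matrix $T^0$ with $T^0_{\beta\lambda}=0$ unless $w_\beta=w_\lambda$.*
2. *If $T^0(U,V,0,0)=0$, then $\langle U,V\rangle\ge0$.*
3. *Let $(Q_k,t_k)$ be any admissible sequence with $Q_k\to Q^*$. Then $T_B(Q_k,t_k)$ exists for large $k$ and tends to $T^0$. Scaled vectors of pairs in $\mathcal N(\gamma,t_k)$ in the frames $Q_k$ are bounded, and their accumulation points have positive definite matrix parts.*

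*Proof.* Take a sequence that defines the limit pair. By (10), $T_B(Q_k,t_k)R(G_k)$ is row equivalent to $MR(Q^*)D_{t_k}$. By stability, its matrix columns are bounded and its $B$-block tends to $I$. Hence $T_B(Q^*,t_k)$ exists and has bounded matrix columns.

Since
$$T_B(Q^*,t)_{\beta\lambda}=t^{w_\lambda-w_\beta}\,T_B(Q^*,1)_{\beta\lambda},$$
no negative power of $t$ occurs in these columns. None occurs in the column of $\theta$, whose weight is $1$. By Lemma 2.3, the scaled vector of $(X(t),Y(t))$ in the frame $Q^*$ is bounded. It lies in the kernel and has $\sigma=1$, so the column of $\sigma$ is bounded too. This proves part 1.

A kernel vector $(U,V,0,0)$ of $T^0$ is the limit of the kernel vectors of $T_B(Q^*,t)$ with the same nonbasic coordinates. The map $R(Q^*)D_t$ sends these into the kernel of $M$, and it multiplies the inner product of their matrix parts by $t>0$. Part 2 now follows from monotonicity.

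For part 3, (10) shows that $MR(Q_k)D_{t_k}$ is row equivalent to $T_B(Q^*,t_k)R(G_k)^{-1}$, which tends to $T^0$. The assertion on scaled vectors holds in the frame $Q^*$ by (2) and (7). Passing to $Q_k$ multiplies them by $R(G_k)\to I$. ∎

The next lemma supplies the injectivity that we need. It rests on monotonicity alone.

**Lemma 2.6.** *Let $T^0$ belong to a limit pair. Let $\hat z=(\hat X,\hat Y,1,1)$ with $\hat X,\hat Y\succ0$ and $\delta(\hat X,\hat Y,1)\le\gamma$. If $K$ has only real eigenvalues and $T^0\dot R(K)\hat z=0$, then $K=0$.*

*Proof.* Put $L=\hat X^{-1/2}K\hat X^{1/2}$, $U=L+L^T$ and $\Delta=\hat X^{1/2}\hat Y\hat X^{1/2}-I$. The eigenvalues of $L$ are real, so
$$\|U\|^2=2\|L\|^2+2\operatorname{Tr}L^2\ge2\|L\|^2.$$
Part 2 of Lemma 2.5, applied to $\dot R(K)\hat z$, gives
$$0\le-\langle U,\ U+L^T\Delta+\Delta L\rangle\le-\|U\|^2+2\gamma\|U\|\|L\|\le-(1-\sqrt2\gamma)\|U\|^2.$$
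Hence $U=0$, and so $L=0$. ∎

We need the following crude consequence only to bound the cost of rounding the exponents.

**Lemma 2.7.** *The denominators of the exponents are at most $4^n$.*

*Proof.* A constant sequence of exact frames, with $t_k\to0$, yields a limit pair $(B,Q^*)$. Let $\hat z\in\ker T^0$ be the limit of the scaled vectors of $(X(t),Y(t))$ in the frame $Q^*$.

Regard the equations $w_\lambda=w_\beta$, for all $(\beta,\lambda)$ with $T^0_{\beta\lambda}\ne0$, as a linear system for $b$. Its coefficients and right sides are integers, and each coefficient row has Euclidean norm at most $4$.

Let $d$ solve the homogeneous system. The operator $\dot R(\operatorname{diag}d)$ multiplies coordinate $\lambda$ by the linear part of $w_\lambda$ evaluated at $d$. This factor is constant on the support of each row of $T^0$. Hence $T^0\dot R(\operatorname{diag}d)\hat z=0$, and $d=0$ by Lemma 2.6. The system thus has rank $n$. Cramer's rule and Hadamard's inequality finish the proof. ∎

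### 2.6 Higher Order Approximation of the Frame

The tableau of a limit pair is triangular. Consequently, a kernel vector whose nonbasic part is supported on weights below $u$ is entirely supported on those weights. We improve a frame by imposing this property on truncations of one scaled vector.

**Procedure 2.8.** The input consists of exponents, a frame $Q$, a pair in $\mathcal N(\gamma,t)$ and an integer $p\ge1$.

**(a)** Compute a stable basis $B$ for $(Q,t)$, the tableau $T=T_B(Q,t)$ and the scaled vector $\hat z$ of the pair. Let $\mathcal U=\{w_\beta:\beta\in B\}$.

For $u\in\mathcal U$, let $\mathcal Y_u$ be the affine space of vectors $y\in\mathcal V$ that vanish on all coordinates of weight at least $u$ and agree with $\hat z$ on the nonbasic coordinates of weight less than $u$. For $x=(K,(y_u))\in\mathcal K\times\prod_u\mathcal Y_u$ define
$$\Gamma_{u,\beta}(x)=[\,T\,R(I+K)\,y_u\,]_\beta\qquad(u\in\mathcal U,\ \beta\in B,\ w_\beta\le u).$$
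Let $x^0=(0,(y_u^0))$, where $y_u^0$ is the unique vector of $\mathcal Y_u$ with $[Ty_u^0]_\beta=0$ for all $w_\beta<u$.

**(b)** Compute a QR factorization of the linear map $J:\mathcal K\to\mathbb R^B$ given by
$$(JK)_\beta=[\,T\dot R(K)\,y^0_{w_\beta}\,]_\beta.$$
If $J$ is not injective, return $B$ and $Q^+=Q$. Otherwise let $J^\dagger$ be its pseudoinverse. Define a linear map $\Lambda:(\xi_{u,\beta})\mapsto(K,(h_u))$ by
$$K=J^\dagger\big((\xi_{w_\beta,\beta})_{\beta\in B}\big),\qquad(h_u)_\beta=\xi_{u,\beta}-[T\dot R(K)y_u^0]_\beta\quad(\beta\in B,\ w_\beta<u).$$
All other coordinates of $h_u$ are zero.

**(c)** Make the $p$ *corrections*
$$x^{i+1}=x^i-\Lambda\,\Gamma(x^i),\qquad i=0,\dots,p-1.\tag{11}$$

**(d)** Let $K$ be the first component of $x^p$. Return $B$ and the frame $Q^+$ obtained by Gram–Schmidt orthonormalization of the columns of $Q(I+t^AKt^{-A})$. ∎

**Lemma 2.9.** *Let $(Q_k,t_k)$ be admissible. Apply Procedure 2.8 with the true exponents to $Q_k$ and any pair in $\mathcal N(\gamma,t_k)$. Then*
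$$Q_k^+-Q_k\to0\qquad\text{and}\qquad e(Q_k^+)=O\big((e(Q_k)/t_k)^{p+1}\big).$$

*Proof.* It suffices to show that every subsequence has a further subsequence on which the assertions hold. We may therefore assume that $B$ is constant, that $Q_k\to Q^*$, and that the scaled vectors converge to some $\hat z^0$. By Lemma 2.5, $T\to T^0$, $T^0\hat z^0=0$, and $\hat z^0$ satisfies the hypotheses of Lemma 2.6. We drop the index $k$ and write $\eta=e(Q)/t$.

*The maps $\Lambda$ are bounded.* Since $T^0$ links only coordinates of equal weight, $y_u^0$ tends to the truncation of $\hat z^0$ to weights below $u$. For $K\in\mathcal K$, the operator $\dot R(K)$ strictly raises weights, and row $\beta$ of $T^0$ involves only the weight $w_\beta$. Thus the truncation does not affect the limit of $J$:
$$JK\to T^0\dot R(K)\hat z^0.$$
Every $K\in\mathcal K$ is nilpotent, so this limit map is injective by Lemma 2.6. Hence, for large $k$, $J$ is injective and $\Lambda$ is uniformly bounded.

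The derivative of $\Gamma$ at $x^0$ is given by
$$[\Gamma'(x^0)(K,h)]_{u,\beta}=[T\dot R(K)y_u^0]_\beta+(h_u)_\beta,$$
where $(h_u)_\beta=0$ when $w_\beta=u$. It follows that $\Lambda\Gamma'(x^0)$ is the identity.

*The map $\Gamma$ has a zero within $O(\eta)$ of $x^0$.* By (10) and block LU factorization,
$$G=(I+K^*)P,\qquad K^*\in\mathcal K,\quad K^*=O(\eta),$$
where $P$ is block upper triangular and tends to $I$. By (10) again, $TR(I+K^*)$ is row equivalent to
$$\tilde T=T_B(Q^*,t)R(P^{-1}).$$
This matrix is triangular and tends to $T^0$.

For each $u$, the equations $[\tilde Ty]_\beta=0$ with $w_\beta<u$ have a bounded solution $y_u^*\in\mathcal Y_u$, because their coefficient matrix tends to the identity. The remaining rows of $\tilde Ty_u^*$ vanish by triangularity. Thus $TR(I+K^*)y_u^*=0$, and $x^*=(K^*,(y_u^*))$ is a zero of $\Gamma$. For basic $\beta$ with $w_\beta<u$ we have
$$(y_u^*-y_u^0)_\beta=[Ty_u^*]_\beta=O(\eta).$$
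Hence $x^*-x^0=O(\eta)$.

*Each correction gains a factor $\eta$.* The second derivatives of $\Gamma$ are uniformly bounded near $x^0$. From (11),
$$x^{i+1}-x^*=\Lambda\big[\Gamma'(x^0)(x^i-x^*)-\Gamma(x^i)+\Gamma(x^*)\big],$$
and therefore
$$\|x^{i+1}-x^*\|\le C\,(\|x^i-x^0\|+\|x^*-x^0\|)\,\|x^i-x^*\|.$$
By induction, $x^p-x^*=O(\eta^{p+1})$.

*The zero gives an exact frame.* The definition of $G$ shows that
$$Q(I+t^AK^*t^{-A})=Q^*\,(t^AP^{-1}t^{-A}).$$
The last factor is block upper triangular. Orthonormalization therefore gives $Q^*$ times a matrix that is both orthogonal and block upper triangular, hence block diagonal. This product is an exact frame.

Finally, the map $K\mapsto t^AKt^{-A}$ does not increase norms on $\mathcal K$, and orthonormalization is Lipschitz near the orthogonal matrices. Both assertions follow. ∎

## 3 Higher Order Infeasible-Interior-Point Algorithm

Suppose that we are given exponents, a frame $Q$, a basis $B$, a pair in $\mathcal F(\bar\theta)$ and a target $\theta'$ for which $T_B(Q,\theta')$ exists. Let $\hat z$ be the scaled vector of the pair. Let $\hat z'$ be the kernel vector of $T_B(Q,\theta')$ with the same nonbasic coordinates as $\hat z$. The *long step* moves to the pair $(X',Y')\in\mathcal F(\theta')$ defined by
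$$(X',Y',1,\theta')=R(Q)D_{\theta'}\hat z'.\tag{12}$$

The algorithm carries a frame from one iteration to the next. Lemma 2.9 requires the error of the frame to be small relative to $t$. For this reason, the frame is refined at a stored earlier iterate whose gap decreases slowly.

**Algorithm 3.1.**

**Step 1:** Choose an integer $p\ge1$ and an accuracy $\epsilon\ge0$. Set $(X^0,Y^0)=(I,I)$, $\theta^0=1$, $Q^0=I$ and $j=k=0$.

**Step 2 (Newton Step):** Take the Newton step from $(X^k,Y^k)$, obtaining $(\bar X,\bar Y)\in\mathcal N(\gamma/2,\bar\theta)$. Provisionally set
$$(X^{k+1},Y^{k+1},\theta^{k+1},Q^{k+1})=(\bar X,\bar Y,\bar\theta,Q^k).$$
If $k=0$, go to Step 6.

**Step 3 (Estimation of the Exponents):** Let $h_1\le\dots\le h_n$ be the eigenvalues of
$$H^k=\frac{\log X^k}{2\log\theta^k}.$$
Let $b_i^k$ be a fraction of least denominator within distance $k^{-1/2}$ of $h_i$. Go to Step 6 unless all denominators are at most $4^n$ and $0\le b_1^k\le\dots\le b_n^k\le1/2$.

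Use the exponents $b^k$ in Steps 4 and 5. If
$$\|Q^k\operatorname{diag}(b^k)(Q^k)^T-H^k\|_2>k^{-1/2},$$
*reset* $Q^k$ to an orthogonal matrix of eigenvectors of $H^k$ for $h_1,\dots,h_n$.

**Step 4 (Higher Order Refinement):** If $j<k$ and $\theta^{j+1}\ge k^{-1/8}$, increase $j$ by one. Put $t_k=\theta^j$. Apply Procedure 2.8 to $Q^k$ and $(X^j,Y^j)$. Let $B^k$ and $Q^{k+1}$ be its output.

**Step 5 (Long Step):** Put $\theta'=(\theta^k)^{p+1}$. If $\theta'<\bar\theta$ and $T_{B^k}(Q^{k+1},\theta')$ exists, compute (12) from $(\bar X,\bar Y)$, using $Q^{k+1}$ and $B^k$. If the result lies in $\mathcal N(\gamma,\theta')$, *accept* it by setting $(X^{k+1},Y^{k+1},\theta^{k+1})=(X',Y',\theta')$.

**Step 6:** Stop if $\theta^{k+1}\le\epsilon$. Otherwise increase $k$ by one and go to Step 2. ∎

By Lemma 2.2 and the tests in Step 5, the algorithm is well defined, and for every $k$,
$$(X^k,Y^k)\in\mathcal N(\gamma,\theta^k),\qquad0<\theta^{k+1}\le\Big(1-\frac1{300n\kappa^2}\Big)\theta^k.\tag{13}$$

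**Theorem 3.2.** *Suppose that the monotone SDLCP (1) has a solution, and let $p\ge1$. Then Algorithm 3.1 has the following properties.*

1. *For $\epsilon\in(0,1)$, it stops within $\lceil300n\kappa^2\log(1/\epsilon)\rceil$ iterations.*
2. *For $\epsilon=0$, we have $\theta^{k+1}=(\theta^k)^{p+1}$ for all sufficiently large $k$. In particular, the gap converges to zero with Q-order $p+1$.*
3. *Apart from decompositions of $n\times n$ matrices, an iteration factorizes at most four matrices, each with $O(n^2)$ rows and columns. It takes $O(n^6+psn^4)$ operations, where $s\le N$ is the number of distinct weights in its basis. If (1) has a solution with $X^*+Y^*\succ0$, then $s\le3$ for all large $k$.*

The proof uses two lemmas, in which $\epsilon=0$ and $r=p+1$.

**Lemma 3.3.** *For all large $k$, we have $b^k=b$, Step 4 is executed, and no reset occurs. The sequence $(Q^k,t_k)$ is admissible, and there is $c>0$ such that $e(Q^k)\le\exp(-cr^k)$ for all large $k$.*

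*Proof.* By (8) and (13), $\|H^k-H\|_2=O(1/k)$. Hence $|h_i-b_i|\le k^{-1/2}$ for large $k$. Distinct fractions with denominators at most $4^n$ are at least $16^{-n}$ apart. By Lemma 2.7, it follows that $b^k=b$ and that Step 4 is executed for all large $k$.

The rule in Step 4 keeps $t_k\ge k^{-1/8}$. For each fixed $j$ its test is eventually passed, so $j\to\infty$ and $t_k\to0$.

Let $e_k$ be the value of $e(Q^k)$ after Step 3. With or without a reset, we then have $\|Q^kA(Q^k)^T-H^k\|_2\le k^{-1/2}$. By (9),
$$e_k=O(k^{-1/2}),\qquad e_k/t_k=O(k^{-3/8}).$$
Thus the sequence is admissible. By Lemma 2.9, the frame returned in Step 4 has error $O(k^{-3/4})$. By (9) and $\|H^{k+1}-H\|_2=O(1/k)$, this frame is not reset in the next iteration when $k$ is large.

Consequently $e_{k+1}\le C(k^{1/8}e_k)^r$ for large $k$. Put $f_k=k^{1/3}e_k$, which tends to zero. Since $r\ge2$, we obtain
$$f_{k+1}\le C'k^{1/3-5r/24}f_k^{\,r}\le f_k^{\,r}\tag{14}$$
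for large $k$. Iterating (14) from a large index at which $f_k\le1/2$ proves the last assertion. ∎

**Lemma 3.4.** *If $e(Q^{k+1})/(\theta^k)^r\to0$, then the long step is accepted for all large $k$.*

*Proof.* For large $k$ we have $\theta'=(\theta^k)^r<\theta^k/2\le\bar\theta$. Suppose that infinitely many iterations do not accept the long step. Among them choose a subsequence on which $B^k=B$ and $Q^k\to Q^*$. Then $(B,Q^*)$ is a limit pair, and $Q^{k+1}\to Q^*$ by Lemma 2.9.

By hypothesis, both $(Q^{k+1},\bar\theta)$ and $(Q^{k+1},\theta')$ form admissible sequences. By Lemma 2.5, their tableaux for $B$ exist and tend to the same matrix $T^0$.

The vectors $\hat z$ and $\hat z'$ of the long step lie in the kernels of these two tableaux and share their nonbasic coordinates. Since $\hat z$ is bounded, $\hat z'-\hat z\to0$. The matrix parts of $\hat z$ stay in a compact set of positive definite pairs and have $\delta\le\gamma/2$. Hence $(X',Y')$ is eventually positive definite, and
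$$\delta(X',Y',\theta')\le\gamma/2+o(1).$$
The step is then accepted, which is a contradiction. ∎

*Proof of Theorem 3.2.* Part 1 follows from (13).

For part 2, put $\ell_k=r^{-k}|\log\theta^k|$. If the long step is accepted, then $\ell_{k+1}=\ell_k$. If it is not, then $\theta^{k+1}\ge\theta^k/2$, and so $\ell_{k+1}\le\frac34\ell_k$ when $k$ is large.

Suppose that the second case occurs infinitely often. Then $\ell_k\to0$, and Lemma 3.3 gives
$$\frac{e(Q^{k+1})}{(\theta^k)^r}\le\exp\big(-(c-\ell_k)r^{k+1}\big)\to0.$$
By Lemma 3.4, the second case occurs only finitely often after all. This contradiction proves part 2.

For part 3, the four factorizations are those of system (5), of $MR(Q^k)D_{t_k}$, of $J$, and of the basis matrix in Step 5. Each costs $O(n^6)$, as does the computation of a tableau. The remaining work is as follows.

- Forming $MR(Q)D_t$ takes $O(N)$ congruences, or $O(n^5)$ operations.
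- In Step 3, the continued fraction algorithm finds $b_i^k$, or shows that its denominator exceeds $4^n$, in $O(n)$ steps.
- The vectors $y_u^0$ cost $O(sn^4)$ in total.
- If $K$ has one nonzero entry, $\dot R(K)y$ has $O(n)$ nonzero coordinates. Hence $J$ is formed in $O(n^5)$ operations.
- A correction takes one solve with $J$, $O(s)$ products of $T$ with a vector, and $O(s)$ operations on $n\times n$ matrices. Its cost is $O(sn^4)$.

Finally, suppose that $X^*+Y^*\succ0$. By (3), the quadratic form of $X(\theta)$ is $O(\theta)$ on the range of $Y^*$. By (7), at least $\operatorname{rank}Y^*$ exponents therefore equal $1/2$. The same argument for $Y(\theta)=\theta X(\theta)^{-1}$ shows that at least $\operatorname{rank}X^*$ exponents equal $0$. These ranks add up to $n$, so all weights lie in $\{0,1/2,1\}$. ∎

For large $p$ one may refactorize instead of making many corrections. In the *doubling variant*, Step 4 calls Procedure 2.8 $m=\lceil\log_2(p+1)\rceil$ times, with one correction per call. Each call receives the frame returned by the previous one. The last call supplies $B^k$ and $Q^{k+1}$.

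**Corollary 3.5.** *Suppose that (1) has a solution. The doubling variant satisfies parts 1 and 2 of Theorem 3.2 and takes $O(n^6\log(p+1))$ operations per iteration. For both versions with $\epsilon=0$, there is $c>0$ such that the distance from $(X^k,Y^k)$ to the solution set is at most $\exp(-c(p+1)^k)$ for all large $k$.*

*Proof.* Apply Lemma 2.9 with $p=1$ to each of the $m$ calls in turn. The input frames have error $O(k^{-1/2})$, and the output frames have error $O(k^{-3/4})$. As in (14), for large $k$ each call replaces $k^{1/3}e(Q)$ by at most its square. Thus $f_{k+1}\le f_k^{2^m}\le f_k^{\,r}$, and Lemma 3.3 remains valid.

Lemma 3.4 also remains valid, with the limit pair taken from the last call. The proof of parts 1 and 2 is unchanged. Each call costs $O(n^6)$ because $s\le N$.

By (3), the iterates lie in the compact semialgebraic set
$$\{(X,Y):X\succeq0,\ Y\succeq0,\ \operatorname{Tr}X+\operatorname{Tr}Y\le5n\kappa\}.$$
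On this set, the function $g=\|M_0(X,Y)-a\|+\langle X,Y\rangle$ and the distance to the solution set are continuous and semialgebraic, and they have the same zeros. Łojasiewicz's inequality [4, Corollary 2.6.7] bounds the distance by $Cg^\omega$ for some $C,\omega>0$. Since $g(X^k,Y^k)=O(\theta^k)$, the last assertion follows from part 2. ∎

## 4 Concluding Remarks

Theorem 3.2 obtains the order $p+1$ of [17, Theorem 3.2] with solvability in place of nondegeneracy. For fixed $p$, an iteration has the same order of cost as one dense Newton step, however small the exponents are. The theorem concerns a new predictor and makes no claim about the Taylor predictor of [17] on degenerate problems.

The AHO direction is not essential. Lemma 2.2 uses only that the matrix inside $\operatorname{sym}$ in (5) is similar to a skew-symmetric matrix. This holds throughout the Monteiro–Zhang family [14], which includes the HRVW/KSH/M and Nesterov–Todd directions.

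Three questions remain open here.

- Can the first iteration of the higher order phase be bounded in terms of a condition number? Our compactness arguments give no bound.
- Can a correction be made in $O(n^4)$ operations on every solvable problem? Theorem 3.2 gives this eventually under strict complementarity, and $O(sn^4)$ in general.
- Does the method have a numerically stable version in a wide neighborhood such as that of [8, 17]? We have used a narrow neighborhood and exact arithmetic.
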